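\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bbr}{\mathbb R}
\newcommand{\bbz}{\mathbb Z}
\newcommand{\bbf}{\mathbb F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\kp}{\kappa}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skew}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
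\numberwithin{equation}{section}

\begin{document}

\title[Almost global phase-locking on Stiefel manifolds]{Almost global phase-locking of strongly coupled mean-field Kuramoto models on Stiefel manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $N$ agents with different natural frequencies in high-dimensional Kuramoto models on a real or complex Stiefel manifold (on $\mathrm{SO}(n)$ in the real square case). For the first-order model with all-to-all coupling, we prove that almost every solution converges exponentially, modulo a common rotation, to one phase-locked state, provided that the coupling strength is at least $KN^3$ times the diameter of the frequencies. The constant $K$ depends only on the manifold. This removes the smallness of the initial diameter assumed in earlier locking theorems on Stiefel manifolds, and it proves generic locking at large coupling for the Lohe matrix model. For the second-order model we reach the same conclusion under a non-explicit smallness condition on the frequencies relative to the coupling, when the network is close to a separable one and the rescaled inertia lies in any fixed bounded range.
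\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

Coupled oscillators with different natural frequencies often settle into a rigid formation when their interaction is strong. The Kuramoto model \cite{Ku} describes this behavior on the circle. It was extended to the unitary group by Lohe \cite{Lo}, and to Stiefel manifolds by Markdahl, Thunberg and Gon\c{c}alves \cite{MTG}. A basic question for these models is whether the formation emerges from a typical initial configuration, or only from one that is already well ordered.

To introduce the models, let $\bbf\in\{\bbr,\mathbb C\}$, $1\le p\le n$, and
\[
\cM:=\{S\in\bbf^{n\times p}:S^*S=I_p\}.
\]
When $\bbf=\bbr$ and $p=n$, this set is disconnected, and we take instead $\cM:=\mathrm{SO}(n)$ with $n\ge2$. The orthogonal projection onto the tangent space at $S$ is $P_SX=X-\frac12S(S^*X+X^*S)$. The first-order model for $\cS=(S_1,\dots,S_N)\in\cM^N$ is
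\begin{equation}\label{first}
\dot S_i=S_i\Xi_i+\frac\kp N\sum_{k=1}^Na_{ik}P_{S_i}S_k,\qquad i=1,\dots,N,
\end{equation}
with coupling strength $\kp>0$, network $(a_{ik})$ and skew-Hermitian $p\times p$ frequency matrices $\Xi_i$. If $\cM=\mathrm U(n)$ and $a_{ik}\equiv1$, the matrices $S_i^*$ solve the Lohe matrix model. Ha, Kang and Kim \cite{HKK} proposed a second-order version with mass $m$ and friction $\gamma>0$, whose phase space is the tangent bundle $T\cM^N$:
\begin{equation}\label{second}
\begin{aligned}
m\ddot S_i={}&-mS_i\dot S_i^*\dot S_i-\gamma\dot S_i+S_i\Xi_i+\frac\kp N\sum_{k=1}^Na_{ik}P_{S_i}S_k\\
&+\frac m\gamma\big(2\dot S_i\Xi_i-S_i\Xi_iS_i^*\dot S_i+S_i\dot S_i^*S_i\Xi_i\big).
\end{aligned}
\end{equation}
For $m=0$ this is \eqref{first} with time rescaled, and the phase space is $\cM^N$. With $\|\cdot\|$ the Frobenius norm, we write
\[
\cD(\cS):=\max_{i,j}\|S_i-S_j\|,\qquad \cD(\Xi):=\max_{i,j}\|\Xi_i-\Xi_j\|,\qquad\|\Xi\|_\infty:=\max_i\|\Xi_i\|.
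\]

\begin{definition}
\begin{enumerate}
\item A solution \emph{tends to a phase-locked state} if every $S_i^*S_j$ converges as $t\to\infty$.
\item System \eqref{first} or \eqref{second} exhibits \emph{almost global phase-locking} if there are matrices $A^\infty_{ij}$, independent of the initial data, such that $S_i^*S_j\to A_{ij}^\infty$ exponentially for all $i,j$ and for Lebesgue almost every initial point of the phase space.
\end{enumerate}
\end{definition}

We recall what is known. For identical frequencies and $\bbf=\bbr$, almost every solution of \eqref{first} reaches consensus on every connected graph if $p\le n-2$. This is due to McRae and Boumal \cite{MB}, who improved the range $p\le\frac23n-1$ of \cite{MTG}. For different frequencies the gradient structure is lost, and the locking theorems are local. Theorem 1.2 of \cite{HKK} assumes nearly constant weights and an initial diameter below a number smaller than $\sqrt2$. Kim and Shim \cite{KS} obtained conditions independent of $N$, for nearly uniform separable networks $a_{ik}=\xi_i\xi_k$ and initial diameters below $1/(10\sqrt p)$. The results for the Lohe matrix model \cite{HR16} and for Lie groups \cite{Ry} also assume a small initial diameter.

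Generic data have been treated on the circle \cite{HKR,HR20}, where $\kp>1.6N\cD(\Xi)$ suffices. Those proofs use the fact that the scalar model remains a gradient flow on the universal cover. For the Lohe matrix model, locking from generic data at large coupling is stated as an open problem in \cite[Section 2]{CHP}. Locking for \eqref{second} is left open in \cite[Section 5]{HKK}.

Our first result removes the assumption on the initial diameter. Its threshold does not depend on the initial data.

\begin{theorem}\label{T1}
There is a constant $K=K(p,n)$ with the following property. Suppose that
\[
a_{ik}\equiv1,\qquad \kp\ge KN^3\,\cD(\Xi).
\]
Then system \eqref{first} exhibits almost global phase-locking. More precisely, for initial data in an open set of full measure,
\[
\|S_i^*S_j(t)-A^\infty_{ij}\|=\mathcal O(e^{-\kp t/2}),\qquad \|A_{ij}^\infty-I_p\|\le\frac{2\cD(\Xi)}\kp .
\]
\end{theorem}

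The proof is given in Section \ref{sec:3.2}. The case $\cM=\mathrm U(n)$ answers the question in \cite{CHP}. Our second result allows inertia and non-uniform networks.

\begin{theorem}\label{T2}
Fix $\cM$, $N$, positive numbers $\xi_1,\dots,\xi_N$ and $\mu_0>0$. There is $\varepsilon_0>0$, depending on these data, with the following property. Suppose that
\[
0\le\frac{m\kp}{\gamma^2}\le\mu_0,\qquad\|\Xi\|_\infty\le\varepsilon_0\kp,\qquad\max_{i,k}|a_{ik}-\xi_i\xi_k|\le\varepsilon_0 .
\]
Then system \eqref{second} exhibits almost global phase-locking.
\end{theorem}

The proof is given in Section \ref{sec:4.2}. The number $\mu_0$ need not be small, and there is no restriction on the initial velocities. For all-to-all coupling with fixed $\gamma$ and $\Xi_i$, the hypotheses hold for all large $\kp$ in the regime $m=m_0\kp^{-1-\eta}$, $\eta>0$, studied in \cite{HKK}.

\begin{remark}
(i) The null set cannot be removed, as the following version of \cite[Example 2.2]{HR20} shows. Let $p<n$, $N=4$, $a_{ik}\equiv1$, $\gamma=1$, $\Xi_1=\Xi_2=O$ and $\Xi_3=\Xi_4\ne O$. For $S\in\cM$, the curves $S_1=-S_2=S$, $S_3=-S_4=Se^{t\Xi_3}$ solve both models for every $\kp$, and they do not lock. Hence an exceptional set is also needed in the practical consensus statement \cite[Theorem 1.4]{HKK}. Our proofs use no result of \cite{HKK}.

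(ii) The factor $N^3$ is what our method costs for generic data. We do not claim that it is optimal, and on the circle the threshold of \cite{HR20} is smaller. For concentrated data, Proposition \ref{P-local} gives a threshold independent of $N,p,n$ on every positive symmetric network.
\end{remark}

The difficulty is to show that the frequencies cannot create an attractor near the saddles of the homogeneous system. Angeli and Praly \cite{AP} proved such robustness for isolated equilibria. Here the saddles form continua, along which positive eigenvalues can shrink to zero. We use the fact that the \emph{negative} eigenvalues stay away from zero. This is an instance of Kirwan's minimal degeneracy of the squared norm of a moment map \cite{Ki} (see \cite{HSS} for real groups), with the centroid as the moment map. We prove a quantitative version directly. It implies that volume in the remaining directions grows at a definite rate, whereas the number of itineraries of slowly moving solutions grows at a smaller rate. The comparison of these rates is in the spirit of the volume lemma of Bowen and Ruelle \cite{BR}. Expansion of the full phase volume was used for the scalar model in \cite{HR20}.

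\medskip

Section \ref{sec:2} collects the geometric estimates and a criterion for null sets. Sections \ref{sec:3} and \ref{sec:4} treat the first-order and second-order models, and Section \ref{sec:5} lists remaining questions. Two longer proofs are placed in the appendices.

\medskip

\noindent{\bf Notation:} We put $\ip XY=\mathrm{Re}\tr(X^*Y)$, $\sym X=\frac12(X+X^*)$ and $\skw X=\frac12(X-X^*)$. Over $\bbr$, Hermitian means symmetric and unitary means orthogonal. Dimensions and linear maps are real. Given weights $\pi_i>0$ with sum one and an $N$-tuple $v$ of matrices, we set
\[
v_c:=\sum_i\pi_iv_i,\quad (v,w):=\sum_i\pi_i\ip{v_i}{w_i},\quad|v|^2:=(v,v),\quad\|v\|_\infty:=\max_i\|v_i\|.
\]
In Section \ref{sec:3}, $\pi_i=1/N$. The constants $c,C,C_1,C_2,C_3$ and those hidden in $\lesssim$ depend only on $p$ and $n$.

\section{Preliminaries}\label{sec:2}

In this section, we describe the approximate critical points of linear functions on $\cM$, and state two lemmas used for both models.

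\subsection{The Stiefel manifold}
Let $G=\mathrm{SO}(n)$ if $\bbf=\bbr$ and $G=\mathrm U(n)$ if $\bbf=\mathbb C$. This group acts transitively on $\cM$ from the left, and both models are equivariant under the diagonal action. For $S,\tilde S,Y\in\cM$ and $w=S-\tilde S$, we have
\begin{equation}\label{chord}
\sym(S^*w)=\tfrac12w^*w .
\end{equation}
In particular $\sym(S^*Y)\ge(1-\frac12\|S-Y\|^2)I_p$, and therefore
\begin{equation}\label{pair}
\ip{P_SY}w=\ip Yw-\tfrac12\ip{w^*w}{\sym(S^*Y)}\le\ip Yw-\tfrac12\big(1-\tfrac12\|S-Y\|^2\big)\|w\|^2 .
\end{equation}

Let $X\in\bbf^{n\times p}$ have singular values $\sigma_1\ge\dots\ge\sigma_p$, and put $\sigma_{p+1}:=0$. We use orthonormal bases in which $X=\binom\Sigma O$ with $\Sigma=\diag(\sigma_a)$. A set $\cK\subset\{1,\dots,p\}$ with largest element $\ell$ ($\ell=0$ if $\cK$ is empty) cuts $\{1,\dots,\ell\}$ into consecutive blocks ending at the elements of $\cK$. Let $\cB_\cK$ be the space of matrices
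\[
\diag(J_1,\dots,J_{|\cK|},S'),
\]
where the $J_\alpha$ are Hermitian, with the sizes of these blocks, and $S'\in\bbf^{(n-\ell)\times(p-\ell)}$. Note that $X\in\cB_\cK$.

\begin{lemma}\label{L-block}
Suppose that $\sigma_k-\sigma_{k+1}\ge\Delta>0$ for $k\in\cK$. Let $S\in\cM$, and let $S^0$ be its orthogonal projection onto $\cB_\cK$. Then there is $S^\sharp\in\cB_\cK$ with orthonormal columns such that
\[
\|S-S^\sharp\|\lesssim\frac{\|P_SX\|}\Delta,\qquad\|S^0-S^\sharp\|\lesssim\frac{\|P_SX\|^2}{\Delta^2}.
\]
\end{lemma}

\begin{proof}
Let $Z$ be the top $p\times p$ block of $S$. Let $r_a,c_a\le1$ be the squared norms of its $a$-th row and column, and put $Z^+=\sym Z$, $Z^-=\skw Z$. Then
\[
\|P_SX\|^2=\|(I_n-SS^*)X\|^2+\|\skw(S^*X)\|^2=\sum_a\sigma_a^2\big(1-\tfrac12r_a\big)-\tfrac12\sum_{a,b}\sigma_a\sigma_b\,\mathrm{Re}(Z_{ab}Z_{ba}).
\]
We have $|Z^+_{ab}|^2-|Z^-_{ab}|^2=\mathrm{Re}(Z_{ab}Z_{ba})$ and $|Z^+_{ab}|^2+|Z^-_{ab}|^2=\frac12(|Z_{ab}|^2+|Z_{ba}|^2)$. Hence
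\[
4\|P_SX\|^2=\sum_{a,b}\Big[(\sigma_a-\sigma_b)^2|Z^+_{ab}|^2+(\sigma_a+\sigma_b)^2|Z^-_{ab}|^2\Big]+\sum_a\sigma_a^2\big[3(1-r_a)+(1-c_a)\big].
\]
Here $1-c_a=\sum_{b>p}|S_{ba}|^2$. Thus every component of $S$ orthogonal to $\cB_\cK$ appears on the right with a coefficient of at least $\Delta^2$, and $e:=\|S-S^0\|\le2\|P_SX\|/\Delta$.

Let $Y$ be one of the square diagonal blocks of $S$ with index $\alpha\le|\cK|$, and write $Y=J+A$ with $J$ Hermitian and $A$ skew-Hermitian. Orthonormality of the columns of $S$ gives $\|I-YY^*\|=\|I-Y^*Y\|\le e^2$. Since $\frac12(Y^*Y+YY^*)=J^2+A^*A$ and $\|A\|\le e$, we get $\|I-J^2\|\le2e^2$. Likewise $\|I-S'^*S'\|\le e^2$ for the last block.

Define $S^\sharp$ by replacing the eigenvalues of each $J$ by their signs (zero by $1$), and the singular values of $S'$ by $1$. As $|s-1|\le|s^2-1|$ for $s\ge0$, we obtain $\|S^0-S^\sharp\|\lesssim e^2$. The first estimate follows because $e\le\sqrt p$.
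\end{proof}

For $\cS\in\cM^N$ with centroid $S_c$, define
\[
g=g(\cS):=\Big(\sum_i\pi_i\|P_{S_i}S_c\|^2\Big)^{1/2}.
\]
Let $\sigma_a$ be the singular values of $S_c$, and suppose $\sigma_k>\sigma_{k+1}$. Apply Lemma \ref{L-block} to each $S_i$ with $X=S_c$ and $\cK=\{k\}$. We have $S_c=\sum_i\pi_iS_i^0$, and the first block of $S_i^\sharp$ has eigenvalues $\pm1$. Taking the trace of this block gives integers $l_i\in[-p,p]$ with
\begin{equation}\label{quant}
\Big|\sigma_1+\dots+\sigma_k-\sum_i\pi_il_i\Big|\lesssim\frac{g^2}{(\sigma_k-\sigma_{k+1})^2}.
\end{equation}

\subsection{The linearized operator}
Suppose that $\cS\in\cM^N$ and $X\in\bbf^{n\times p}$ satisfy $P_{S_i}X=O$ for all $i$. Then $X=S_i\Lambda_i$ with $\Lambda_i$ Hermitian. On $T_\cS\cM^N$ we define an operator, self-adjoint for $(\cdot,\cdot)$, by
\begin{equation}\label{defL}
(Lv)_i:=P_{S_i}(v_c-v_i\Lambda_i),\qquad(Lv,v)=\|v_c\|^2-\sum_i\pi_i\ip{v_i}{v_i\Lambda_i}.
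\end{equation}
If $X=S_c$, then $\cS$ is a critical point of $\frac12\|S_c\|^2$, and $(Lv,v)$ is the Hessian there.

\begin{lemma}\label{L-spec}
There are $c,C>0$ with the following property. Let $\cS,X$ be as above and $0<\omega\le1$. Suppose that the singular values of $X$ lie in $[0,1]$, that any two of $\sigma_1,\dots,\sigma_p,0$ are equal or at least $\omega$ apart, and that $\delta:=\|S_c-X\|\le c\omega^2$. Then:
\begin{enumerate}
\item Every eigenvalue $\lambda$ of $L$ satisfies either $\lambda\le-\omega/2$ or $\lambda\ge-C\delta/\omega\ge-\omega/4$.
\item If the $S_i$ are not all equal, the positive eigenvalues of $L$ have sum at least $\tau_0:=1/(8\sqrt p)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:A}.
\end{proof}

\subsection{A criterion for null sets}
Let $\cX\subset\bbr^q$ be a smooth submanifold of dimension $d$, and let $f(t,x)$ be a $C^1$ vector field tangent to it. A \emph{cell} is a bounded, relatively open set $Q\subset\cX$, together with a linear map $\varphi=(u,s):\bbr^q\to\bbr^k\times\bbr^{d-k}$ that restricts to a chart of $Q$, and square matrices $A,B$ of sizes $k$ and $d-k$. In the next lemma, $|\cdot|$ is the Euclidean norm.

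\begin{lemma}\label{L-null}
Suppose that a finite family of cells and positive numbers $\eta,\Gamma,\tau,T,b$ satisfy the following conditions.
\begin{itemize}
\item[(E1)] For each cell, $\sym A\ge-\eta I$, $\tr A\ge\tau$ and $\sym B\le-\Gamma I$.
\item[(E2)] For each cell, all $x,y\in Q$ and all $t\ge0$,
\[
\big|\varphi\big(f(t,x)-f(t,y)\big)-\diag(A,B)\,\varphi(x-y)\big|\le\eta\,|\varphi(x-y)|.
\]
\item[(E3)] Each cell meets at most $b$ cells. For two cells, $x,y\in Q\cap Q'$ and $w=x-y$,
\[
\big||u'w|-|uw|\big|+\big||s'w|-|sw|\big|\le\tfrac1{10}|\varphi w|.
\]
\item[(E4)] $20\eta\le\Gamma$, $\ \Gamma T\ge2$ and $(\tau-2d\eta)T>\log(2^db)$.
\end{itemize}
Call a solution of $\dot x=f(t,x)$ trapped if, for every large integer $j$, the arc $x([jT,(j+1)T])$ lies in some cell. Then the initial data of trapped solutions form a null set in $\cX$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:B}.
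\end{proof}

We always choose the sets $Q$ as follows. Given a norm on $\bbr^q$, a bounded set $\cR\subset\cX$ and $r>0$, take a maximal $r$-separated subset of $\cR$. Intersect $\cX$ with the open balls of radius $4r$ centered at its points. We call these sets the \emph{$r$-cells of $\cR$}. Comparing volumes of balls shows that each meets at most $b=17^q$ of them. Any subset of $\cX$ that lies within distance $2r$ of one point of $\cR$ is contained in an $r$-cell.

\section{The first-order model}\label{sec:3}

In this section, we first prove locking for concentrated ensembles. We then show that almost every ensemble becomes concentrated.

\subsection{A concentrated ensemble}
The next proposition follows the scheme of \cite{HR16,HKK,KS}, namely a diameter estimate followed by orbital stability. We measure the distance between two solutions in the quotient by $G$, which removes the need for nearly constant weights.

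\begin{proposition}\label{P-local}
Suppose that $0<a_m\le a_{ik}=a_{ki}\le a_M$ and
\[
\delta:=\frac{\cD(\Xi)}{\kp a_m}<\frac18\sqrt{\frac{a_m}{a_M}} .
\]
Then there are matrices $A_{ij}^\infty$ with $\|A^\infty_{ij}-I_p\|\le2\delta$ such that every solution of \eqref{first} with $\cD(\cS(0))^2<2-2\delta$ satisfies $\|S_i^*S_j(t)-A_{ij}^\infty\|=\mathcal O(e^{-\kp a_mt/2})$.
\end{proposition}

\begin{proof}
$\bullet$ (Diameter): Put $d_{ik}=\|S_i-S_k\|$, and suppose that $0<d_{ij}=\cD:=\cD(\cS)\le\sqrt2$. By \eqref{pair},
\[
\ip{P_{S_i}S_k}{S_i-S_j}\le\tfrac12(d_{jk}^2-\cD^2)-\tfrac12d_{ik}^2\big(1-\tfrac12\cD^2\big)\le0 .
\]
The same holds with $i$ and $j$ exchanged, and the sum of the two terms is at most $-\cD^2(1-\frac12\cD^2)$. Both terms are nonpositive, so their weights may be lowered to $a_m$. The frequencies contribute $\ip{S_i-S_j}{S_j(\Xi_i-\Xi_j)}\le\cD\,\cD(\Xi)$. Thus, in the sense of upper right derivatives,
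\[
\dot\cD\le\kp a_m\big[\delta-\cD\big(1-\tfrac12\cD^2\big)\big].
\]
The right side is negative for $2\delta<\cD<\sqrt{2-2\delta}$, so $\limsup_{t\to\infty}\cD\le2\delta$. Put $d_0:=\frac14\sqrt{a_m/a_M}>2\delta$. The compact set $\cN:=\{\cD\le d_0\}$ is positively invariant, and the solution enters it.

\smallskip\noindent$\bullet$ (Contraction): For two solutions in $\cN$, let $\rho:=\min_{R\in G}|\cS-R\tilde\cS|$. Aligning the first agents shows that $\rho\le2d_0$. At a given time we may assume that $R=I_n$ is a minimizer. Put $w=\cS-\tilde\cS$. Minimality gives $\sum_i\ip{w_i}{\Omega S_i}=0$ for all skew-Hermitian $\Omega$.

Decompose $w_c=S_1A+v^\perp+S_1\Lambda$, with $A$ skew-Hermitian, $\Lambda$ Hermitian and $S_1^*v^\perp=O$. For $\Omega:=S_1AS_1^*+v^\perp S_1^*-S_1(v^\perp)^*$, we have $w_c=\Omega S_1+S_1\Lambda$ and $\frac12\|\Omega\|^2+\|\Lambda\|^2\le\|w_c\|^2$. By \eqref{chord},
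\begin{align*}
\|w_c\|^2&=\frac1N\sum_i\Big[\ip{w_i}{\Omega(S_1-S_i)+(S_1-S_i)\Lambda}+\tfrac12\ip{w_i^*w_i}\Lambda\Big]\\
&\le d_0\rho\,(\|\Omega\|+2\|\Lambda\|)\le\sqrt6\,d_0\rho\,\|w_c\| .
\end{align*}
We now use \eqref{pair}, the identity $\ip{w_i}{w_i\Xi_i}=0$ and the symmetry of the network:
\begin{align*}
\frac12\frac{d^+}{dt}\rho^2&\le\frac\kp{N^2}\sum_{i,k}a_{ik}\Big[\ip{w_k}{w_i}-\big(1-\tfrac12d_0^2\big)\|w_i\|^2\Big]\\
&\le-\kp a_m\big(\rho^2-\|w_c\|^2\big)+\tfrac12\kp a_Md_0^2\rho^2\le-\tfrac12\kp a_m\rho^2 .
\end{align*}
Hence the time-$t$ maps are commuting contractions of the compact metric space $\cN/G$, with constants $e^{-\kp a_mt/2}$. They have a unique common fixed point. The functions $S_i^*S_j$ are Lipschitz on $\cN/G$, and we let $A^\infty_{ij}$ be their values at this point. The bound on $A^\infty_{ij}$ follows from $\|S_i^*S_j-I_p\|\le\cD(\cS)$.
\end{proof}

\subsection{A generic ensemble}\label{sec:3.2}
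Let $a_{ik}\equiv1$, and set
\[
\omega:=\frac1{p!\,N}.
\]
The proof of Theorem \ref{T1} has three steps. In Step A, we show that $\|S_c\|^2$ eventually stays close to one point of $\omega^2\bbz$. In Step B, we deduce that over each of a sequence of long time intervals the solution stays near a configuration covered by Lemma \ref{L-spec}. In Step C, we show that for almost all data one of these configurations is a consensus state. We begin by describing the configurations with small $g$.

\begin{lemma}\label{L-near}
There is $c>0$ with the following property. If $g=g(\cS)\le cN^{-3/2}$, there are $X\in\bbf^{n\times p}$ and $\cS^\sharp\in\cM^N$ such that
\begin{equation}\label{ref}
\text{the singular values of $X$ lie in $\omega\bbz\cap[0,1]$},\qquad P_{S_i^\sharp}X=O\quad\text{for all }i,
\end{equation}
and
\begin{gather}
\|S_c-X\|\lesssim g^{2/3},\qquad\Big|\|S_c\|^2-\|X\|^2-\|S_c-X\|^2\Big|\lesssim Ng^2,\label{near1}\\
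\|\cS-\cS^\sharp\|_\infty\lesssim N^{3/2}g,\qquad\|S_c-S_c^\sharp\|\lesssim N^2g^2.\label{near2}
\end{gather}
\end{lemma}

\begin{proof}
Let $\sigma_a\in[0,1]$ be the singular values of $S_c$, and put $F_k=\sigma_1+\dots+\sigma_k$. Cut $\{1,\dots,p\}$ at the indices $k$ with $\sigma_k-\sigma_{k+1}>g^{2/3}$. At these indices, \eqref{quant} shows that $F_k$ is within $Cg^{2/3}$ of $N^{-1}\bbz$. So the mean of the $\sigma_a$ over each block is within $Cg^{2/3}$ of $\omega\bbz$. Inside a block the $\sigma_a$ vary by at most $pg^{2/3}$, and after the last cut they are at most $pg^{2/3}$. Hence the point $\sigma_a^\sharp\in\omega\bbz$ nearest to $\sigma_a$ satisfies $|\sigma_a-\sigma_a^\sharp|\lesssim g^{2/3}$. For small $c$, this distance is at most $\omega/(4p)$.

Let $X$ have the singular vectors of $S_c$ and the singular values $\sigma_a^\sharp$. This gives the first bound in \eqref{near1}. Put $F_k^\sharp=\sigma_1^\sharp+\dots+\sigma_k^\sharp$, $h_k=\sigma_k^\sharp-\sigma_{k+1}^\sharp$ and $\cK=\{k:h_k>0\}$. For $k\in\cK$, we have $\sigma_k-\sigma_{k+1}\ge h_k/2\ge\omega/2$. By \eqref{quant}, $F_k$ is within $Cg^2/h_k^2$ of a point of $\omega\bbz$. For small $c$ this distance is less than $\omega/2$. Since $|F_k-F_k^\sharp|\le\omega/4$, that point is $F_k^\sharp$. Summation by parts gives
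\[
|\ip X{S_c-X}|=\Big|\sum_{k\in\cK}h_k(F_k-F_k^\sharp)\Big|\lesssim\frac{g^2}\omega,
\]
which is the second bound in \eqref{near1}.

Finally, apply Lemma \ref{L-block} to the matrix $S_c$, this set $\cK$, $\Delta=\omega/2$ and each $S_i$. Since $\|P_{S_i}S_c\|\le\sqrt Ng$ and $S_c=\frac1N\sum_iS_i^0$, we obtain \eqref{near2}. For small $c$, $S_i^\sharp$ is in the same connected component as $S_i$, so it belongs to $\cM$. The matrix $X$ is a scalar $x_\alpha$ on the block occupied by $J_\alpha$, and it vanishes on the last block. The blocks of $S_i^\sharp$ satisfy $J_\alpha^2=I$. Hence $X=S_i^\sharp\diag(x_1J_1,\dots,x_{|\cK|}J_{|\cK|},O)$, which proves \eqref{ref}.
\end{proof}

\noindent\textbf{(Proof of Theorem \ref{T1})}: Let $\vartheta\in(0,\frac14)$ be a small constant depending only on $p,n$. The other constants below do not depend on $\vartheta$. We take $K=\vartheta^{-3}$ and put
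\[
r:=\vartheta/N,\qquad T:=1/r .
\]
After rescaling time, $\kp=1$ and $\cD(\Xi)\le r^3$. The initial data for which $\cD(\cS(t))<1$ at some time form an open set, and Proposition \ref{P-local} applies to them. It remains to show that this set has full measure.

Replacing $S_i$ by $S_ie^{-t\Xi_1}$ preserves diameters and turns the system into
\[
\dot S_i=f_i(t,\cS):=S_c-S_i\sym(S_i^*S_c)+S_i\widetilde\Xi_i(t),\qquad\widetilde\Xi_i(t)=e^{t\Xi_1}(\Xi_i-\Xi_1)e^{-t\Xi_1},
\]
where $\|\widetilde\Xi_i(t)\|\le r^3$.

\medskip\noindent$\bullet$ Step A: The function $E:=\|S_c\|^2$ satisfies
\begin{equation}\label{energy}
\dot E=\frac2N\sum_i\ip{P_{S_i}S_c}{\dot S_i}\ge2g^2-2r^3g\ge g^2-r^6 .
\end{equation}
In Lemma \ref{L-near} we have $\|X\|^2\in\omega^2\bbz$. So by \eqref{near1}, there is $C_1$ such that $g\le2r^3$ implies $\mathrm{dist}(E,\omega^2\bbz)<C_1r^4$. For small $\vartheta$, the closed intervals of radius $C_1r^4$ around the points of $\omega^2\bbz$ are disjoint. Outside their interiors, $\dot E\ge3r^6$. Thus $E$ can leave an interval only upward, and then it never returns. Since $E$ is bounded, each solution has a value $E_\infty\in\omega^2\bbz$ such that
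\begin{equation}\label{band}
|E(t)-E_\infty|\le C_1r^4\quad\text{for all large }t .
\end{equation}

\medskip\noindent$\bullet$ Step B: Let $I_j=[jT,(j+1)T]$ with $j$ large. By \eqref{energy} and \eqref{band}, $\int_{I_j}g^2\,dt\lesssim r^4$. Hence, for every $i$,
\begin{equation}\label{move}
\int_{I_j}\|\dot S_i\|\,dt\le\Big(NT\int_{I_j}g^2\,dt\Big)^{1/2}+r^3T\lesssim\sqrt\vartheta\,r .
\end{equation}
Choose $t_j\in I_j$ with $g(\cS(t_j))^2\lesssim r^5$, and take $X,\cS^\sharp$ from Lemma \ref{L-near} at this time. By \eqref{near1} and \eqref{band}, the points $\|X\|^2$ and $E_\infty$ of $\omega^2\bbz$ differ by at most $Cr^{10/3}$. They are therefore equal when $\vartheta$ is small. The second bound in \eqref{near1} now yields $\|S_c(t_j)-X\|^2\lesssim r^4+Nr^5\lesssim r^4$. By \eqref{near2},
\[
\|\cS(t_j)-\cS^\sharp\|_\infty\lesssim\vartheta^{3/2}r,\qquad\|S_c(t_j)-S_c^\sharp\|\lesssim r^3 .
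\]
Together with \eqref{move}, this gives, for small $\vartheta$,
\begin{equation}\label{shadow}
\|S_c^\sharp-X\|\le C_2r^2,\qquad\sup_{t\in I_j}\|\cS(t)-\cS^\sharp\|_\infty\le2r .
\end{equation}
Let $\cR$ be the set of $\cS^\sharp\in\cM^N$ with $\cD(\cS^\sharp)>0$ for which some $X$ satisfies \eqref{ref} and the first bound in \eqref{shadow}. If $\cD(\cS^\sharp)=0$ for some $j$, then $\cD(\cS(t_j))\le4r<1$. Otherwise, for all large $j$, the arc $\cS(I_j)$ lies in an $r$-cell of $\cR$ for the norm $\|\cdot\|_\infty$.

\medskip\noindent$\bullet$ Step C: We apply Lemma \ref{L-null} to these cells, with $\cX=\cM^N$ and $d\le q\le2npN$. For each center $\cS^\sharp$, fix a corresponding $X$. Let $L$ be the operator \eqref{defL} of this pair, and let $P$ be the projection onto $T_{\cS^\sharp}\cM^N$. Since $C_2r^2\le c\omega^2$ for small $\vartheta$, Lemma \ref{L-spec} applies.

Let $\Pi$ be the orthogonal projection of $(\bbf^{n\times p})^N$ onto the span of the eigenvectors of $L$ with eigenvalues at least $-\omega/4$. Let $uw$ and $sw$ be the coordinates of $\Pi w$ and $(P-\Pi)w$ in bases orthonormal for $(\cdot,\cdot)$, and let $A,B$ be the corresponding blocks of $L$. We take
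\[
\Gamma=\omega/2,\qquad\tau=\tau_0/2,\qquad\eta=C_3r,\qquad b=17^q,
\]
with $C_3$ large. Note that $d\eta\lesssim\vartheta$.

\emph{Condition} (E1). Lemma \ref{L-spec} gives $B\le-\Gamma I$ and $A\ge-C(r^2/\omega)I\ge-\eta I$. It also gives $\tr A\ge\tau_0-d\eta\ge\tau$.

\emph{Condition} (E2). Let $x,y$ lie in the cell, and put $w=x-y$. Since $\sym((x_i+y_i)^*w_i)=O$, we have $|w-Pw|\le4r|w|$. Thus $\varphi$ is an injective immersion on the cell, and hence a chart. Regard $f$ as a polynomial on $(\bbf^{n\times p})^N$. Its derivative at $\cS$ is
\[
(Df\,w)_i=w_c-S_i\sym(S_i^*w_c)-w_i\sym(S_i^*S_c)-S_i\sym(w_i^*S_c)+w_i\widetilde\Xi_i .
\]
On the segment from $y$ to $x$, replace $S_i,S_c,\widetilde\Xi_i$ by $S_i^\sharp,X,O$. Because $\|w_c\|\le|w|$, this changes $Df$ by at most $Cr$ in the operator norm associated with $|\cdot|$. The resulting operator $\widehat L$ has norm at most $C$ and satisfies $P\widehat LP=LP$. Therefore $|P(f(t,x)-f(t,y))-LPw|\lesssim r|Pw|$.

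\emph{Condition} (E3). For two cells that meet, the centers differ by at most $8r$, and $\|X-X'\|\lesssim r$. Hence $P-P'$, and the difference of the self-adjoint operators $LP-(I-P)$ and $L'P'-(I-P')$, have operator norm at most $Cr$. Neither of these two operators has spectrum in $(-\omega/2,-\omega/4)$. By the Davis--Kahan theorem \cite{DK}, their spectral projections $\Pi,\Pi'$ for $[-\omega/4,\infty)$ differ by at most $Cr/\omega\lesssim\vartheta$. This gives (E3) for small $\vartheta$.

\emph{Condition} (E4). We have $\eta/\Gamma\lesssim\vartheta$ and $\Gamma T=1/(2\,p!\,\vartheta)$. For small $\vartheta$,
\[
(\tau-2d\eta)T\ge\frac{\tau_0N}{4\vartheta}>2npN\log34\ge\log(2^db).
\]

All restrictions on $\vartheta$ involve only $p$ and $n$. By Lemma \ref{L-null}, the second alternative of Step B occurs only on a null set. \qed

\section{The second-order model}\label{sec:4}

In this section, we prove Theorem \ref{T2} by perturbing the homogeneous system. Rescaling $\xi_i$, $a_{ik}$ and $\kp$ by fixed factors, we may assume $\sum_i\xi_i=N$. We use the weights $\pi_i=\xi_i/N$. In the time variable $\kp t/\gamma$, and with $\mu=m\kp/\gamma^2$, system \eqref{second} becomes
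\begin{equation}\label{scaled}
\dot S_i=V_i,\qquad\mu\dot V_i=-V_i+F_i(\cS)+\mu R_i(\cS,V),
\end{equation}
where $\widehat\Xi_i=\Xi_i/\kp$ and
\[
F_i=S_i\widehat\Xi_i+\frac1N\sum_ka_{ik}P_{S_i}S_k,\qquad R_i=-S_iV_i^*V_i+2V_i\widehat\Xi_i-S_i\widehat\Xi_iS_i^*V_i+S_iV_i^*S_i\widehat\Xi_i .
\]
On $T\cM^N$ the matrix $A_i=S_i^*V_i$ is skew-Hermitian. It follows that $\sym(S_i^*R_i)=-V_i^*V_i$, so \eqref{scaled} is tangent to $T\cM^N$. Also,
\[
\ip{V_i}{R_i}=-\ip{A_i}{V_i^*V_i}+2\ip{V_i}{V_i\widehat\Xi_i}-\ip{A_i}{\widehat\Xi_iA_i+A_i\widehat\Xi_i}=0 .
\]
For $\mu>0$, we get $\frac\mu2\frac d{dt}\|V_i\|^2=-\|V_i\|^2+\ip{V_i}{F_i}$. Hence solutions exist for all $t\ge0$, and
\begin{equation}\label{absorb}
\limsup_{t\to\infty}\|V_i(t)\|\le\max_{\cM^N}\|F_i\| .
\end{equation}

We use two classical facts.

\smallskip\noindent(F1) (\cite[Section 5 and Proposition 6.4]{Be}) The omega-limit set of a precompact forward orbit is internally chain transitive. Suppose a continuous function increases strictly along nonconstant orbits and takes finitely many values on equilibria. Then every compact internally chain transitive set consists of equilibria.

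\smallskip\noindent(F2) (\cite{Fe71,HPS}, \cite[Theorem 9.1]{Fe79}) Let $\cN$ be a compact boundaryless manifold of equilibria of a smooth vector field, whose transverse eigenvalues have negative real parts. Let $\cU$ be a small tubular neighborhood of $\cN$. For each sufficiently $C^1$-close field $f$, the maximal invariant set in $\cU$ is a manifold $\cN_f$, which attracts exponentially all orbits that stay in $\cU$. It tends to $\cN$ in $C^1$ as the perturbation tends to zero. For small perturbations within a smooth family, there is also a $C^1$ submersion from a fixed neighborhood of $\cN$ onto $\cN_f$, such that the orbits of a point and of its image approach each other exponentially.

\smallskip
If $\cN$ is $G$-invariant and $f$ is $G$-equivariant, we may take $\cU$ to be $G$-invariant. Then $\cN_f$ is $G$-invariant as well.

\subsection{A homogeneous ensemble and its perturbations}
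For $\Xi_i\equiv O$ and $a_{ik}=\xi_i\xi_k$, the force is $F_i^0=\xi_iP_{S_i}S_c$. This is the gradient of $\Phi:=\frac N2\|S_c\|^2$ for the unweighted product metric. For $\mu>0$, let $f_\mu$ be the corresponding vector field \eqref{scaled} on $\cX=T\cM^N$. For $\mu=0$, let $f_0=F^0$ on $\cX=\cM^N$. In both cases we identify the equilibria with the critical points of $\Phi$.

\begin{proposition}\label{P-robust}
Fix $\mu\ge0$ and a compact set $\cW\subset\cX$ whose interior contains the equilibria of $f_\mu$. Suppose that $f$ is a $G$-equivariant $C^1$ vector field sufficiently close to $f_\mu$ in $C^1(\cW)$. Then there is a single $G$-orbit $\cC_f$ with the following property. Apart from a null set of initial data, every solution that eventually stays in $\cW$ converges exponentially to $\cC_f$.
\end{proposition}

\begin{proof}
$\bullet$ (Equilibria): At a critical point of $\Phi$ we have $g=0$. By \eqref{quant}, only finitely many lists of singular values of $S_c$ occur. So $\Phi$ has finitely many critical values. The largest is attained exactly on the consensus manifold $\cC=\{S_1=\dots=S_N\}$, and the other critical points form a compact set $\cZ$.

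The function $\Phi-\frac\mu2\sum_i\|V_i\|^2$ has derivative $\sum_i\|\dot S_i\|^2$ along $f_\mu$, so (F1) applies. We claim that for every neighborhood of $\cC\cup\cZ$, and $f$ close enough to $f_\mu$, all omega-limit sets of $f$ in $\cW$ lie in this neighborhood. Otherwise, along a sequence of fields tending to $f_\mu$, such sets would have a Hausdorff limit not contained in $\cC\cup\cZ$. By continuous dependence on bounded time intervals, this limit is invariant and internally chain transitive for $f_\mu$. This contradicts (F1).

\smallskip\noindent$\bullet$ (Near $\cC$): At a consensus state, $(Lv,v)=\|v_c\|^2-|v|^2$. This is negative unless $v$ is tangent to $\cC$. For $\mu>0$, an eigenvalue $\lambda$ of the Hessian of $\Phi$ contributes the two roots of $\mu\nu^2+\nu=\lambda$ to the spectrum of $Df_\mu$. Hence, for every $\mu\ge0$, (F2) applies to $\cC$. It gives a $G$-invariant attracting manifold $\cC_f$ that is $C^1$-close to $\cC$. The projection to $S_1$ is then an equivariant diffeomorphism from $\cC_f$ onto $\cM$. Since $G$ is transitive on $\cM$, the manifold $\cC_f$ is a single $G$-orbit.

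\smallskip\noindent$\bullet$ (Near $\cZ$): Lemma \ref{L-spec} applies at all points of $\cZ$, with $X=S_c$, $\delta=0$ and one value of $\omega$. Let $\mathsf H$ be the Hessian operator of $\Phi$ for the unweighted metric. Its quadratic form is $N(Lv,v)$. By the law of inertia, its number of negative eigenvalues is locally constant on $\cZ$, and it has a positive eigenvalue. In particular, its spectral subspace $T^+$ for $[0,\infty)$ varies continuously on $\cZ$.

For $z\in\cZ$, we split $T_z\cX=E_z^u\oplus E_z^s$ into the spectral subspaces of $Df_\mu(z)$ with nonnegative and negative real parts. For $\mu=0$, $E_z^u=T^+$. For $\mu>0$,
\[
E^u_z=\{(v,\nu(\mathsf H)v):v\in T^+\},\qquad\nu(\lambda)=\frac{\sqrt{1+4\mu\lambda}-1}{2\mu}.
\]
Give $E_z^u$ the unweighted norm of $v$. The restriction $A_z$ of $Df_\mu(z)$ to $E_z^u$ is then symmetric, nonnegative and nonzero. The splitting is continuous and $\cZ$ is compact. So there are $\tau,\Gamma>0$ such that $\tr A_z\ge\tau$, and the restriction $B_z$ to $E^s_z$ has spectrum in $\{\mathrm{Re}\,\nu\le-2\Gamma\}$. Give $E_z^s$ the squared norm $\int_0^\infty e^{2\Gamma t}\|e^{tB_z}w\|^2dt$, for which $\sym B_z\le-\Gamma I$.

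Let $\varphi_z=(u_z,s_z)$ be the orthogonal projection of the ambient space $\bbr^q$ onto $T_z\cX$, followed by orthonormal coordinates for these two norms. Then (E1) holds. With $b=17^q$, choose $\eta$ and then $T$ to satisfy (E4), and consider the $r$-cells of $\cZ$. As $r\to0$, the secants of a cell approach the tangent space at its center, uniformly over the cells. Also, $Df_\mu$ is uniformly continuous near $\cZ$, and the seminorms $|u_z\cdot|$, $|s_z\cdot|$ are uniformly continuous in $z\in\cZ$. We can therefore fix $r$ so small that the $\varphi_z$ are charts, (E3) holds, and $f_\mu$ satisfies (E2) with $\eta/2$. Then (E2) holds for all $f$ sufficiently $C^1$-close to $f_\mu$.

Take a neighborhood of $\cZ$ on which $\mathrm{dist}(\cdot,\cZ)<r$ and the speed of $f_\mu$ is less than $r/(2T)$. We may assume that it is disjoint from the neighborhood of $\cC$ used in (F2), and that the speed of $f$ on it is less than $r/T$. A solution that eventually stays there is trapped in the sense of Lemma \ref{L-null}, so such solutions start in a null set. By the claim in the first part, every other solution that eventually stays in $\cW$ eventually stays near $\cC$. It then converges exponentially to $\cC_f$.
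\end{proof}

\subsection{A heterogeneous ensemble}\label{sec:4.2}
It remains to make the allowed size of the perturbation uniform in $\mu$.

\medskip\noindent\textbf{(Proof of Theorem \ref{T2})}: The matrices $S_i^*S_j$ are constant on a $G$-orbit. So it is enough to prove exponential convergence to one $G$-orbit for almost all data. By compactness of $[0,\mu_0]$, it suffices to do this, for each $\mu_1\in[0,\mu_0]$, when the parameters $(\mu,\widehat\Xi_i,a_{ik})$ are near $(\mu_1,O,\xi_i\xi_k)$. By \eqref{absorb}, for these parameters all solutions eventually stay in one compact set.

If $\mu_1>0$, the vector field \eqref{scaled} is equivariant and depends smoothly on the parameters. Proposition \ref{P-robust} then applies directly.

Let $\mu_1=0$. For $\mu=0$, Proposition \ref{P-robust} again applies directly. For $\mu>0$, in the fast time $t/\mu$ the system reads
\[
\cS'=\mu V,\qquad V'=-V+F(\cS)+\mu R(\cS,V).
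\]
This is a smooth family of equivariant vector fields on $T\cM^N$, including at $\mu=0$. At the parameter value $(0,O,\xi_i\xi_k)$, the graph $V=F^0(\cS)$ is a compact manifold of equilibria whose transverse eigenvalues equal $-1$. By (F2), nearby systems have an invariant graph $V=\widetilde F(\cS)$, where $\widetilde F$ is $G$-equivariant and $C^1$-close to $F^0$. On this graph, \eqref{scaled} is the equation $\dot\cS=\widetilde F(\cS)$. By Proposition \ref{P-robust} with $\mu=0$, almost every solution on the graph converges exponentially to one $G$-orbit.

The preimage of a null set under a $C^1$ submersion is null. Hence the same conclusion holds for almost every point of the fixed neighborhood in (F2). Finally, $W=V-F(\cS)$ satisfies $\mu\dot W=-W+\mu(R-DF\,V)$. By \eqref{absorb}, $\limsup_{t\to\infty}\|W\|_\infty=\mathcal O(\mu)$, uniformly in the initial data. So for parameters close enough to $(0,O,\xi_i\xi_k)$, every solution eventually stays in that neighborhood. The exceptional initial data therefore lie in a countable union of preimages of a null set under the flow. \qed

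\section{Conclusion}\label{sec:5}

We proved that in the all-to-all first-order model on $\cM$, the condition $\kp\ge K(p,n)N^3\cD(\Xi)$ makes one phase-locked state attract almost all solutions, modulo a common rotation. The same conclusion holds for the second-order model with bounded rescaled inertia, on networks close to separable ones, under a non-explicit condition on $\|\Xi\|_\infty/\kp$. We have not determined the optimal dependence of the threshold on $N$. The proofs also do not cover networks far from separable ones, for which the interaction is not governed by a single centroid, or the limit $m\kp/\gamma^2\to\infty$.

\appendix

\section{Proof of Lemma \ref{L-spec}}\label{app:A}

Put $H_iv:=P_{S_i}(v\Lambda_i)$ and $H=\bigoplus_iH_i$, so that $(Lv,v)=\|v_c\|^2-(Hv,v)$. Write a tangent vector at $S_i$ as $v=S_iA+v^\perp$, with $A$ skew-Hermitian and $S_i^*v^\perp=O$. Then
\begin{equation}\label{Hform}
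H_iv=\tfrac12S_i(A\Lambda_i+\Lambda_iA)+v^\perp\Lambda_i .
\end{equation}
Since $\Lambda_i^2=X^*X$, the eigenvalues of $\Lambda_i$ are $\lambda_a=\pm\sigma_a$. The eigenvalues of $H_i$ are the numbers $\frac12(\lambda_a+\lambda_b)$, $a<b$, together with the $\lambda_a$ if $p<n$ or $\bbf=\mathbb C$. The nonzero ones have modulus in $[\omega/2,1]$. Let $E^+$ and $E^-$ be the spectral subspaces of $H$ for $(0,\infty)$ and $(-\infty,0]$. Let $v^+$ denote the component of $v$ in $E^+$.

\medskip\noindent$\bullet$ (Rotational directions): Let $\mathcal Y$ be the space of matrices $\Omega X+X\Theta$ with $\Omega,\Theta$ skew-Hermitian. By \eqref{Hform}, the range of $H_i$ lies in $\mathcal Y$: take $\Theta=A/2$ and $\Omega=\frac12S_iAS_i^*+v^\perp S_i^*-S_i(v^\perp)^*$. Consequently,
\begin{equation}\label{mean}
v\in E^+\quad\Longrightarrow\quad v_c\in\mathcal Y .
\end{equation}
In singular bases of $X$, the entries of $\Omega X+X\Theta$ are $\sigma_b\Omega_{ab}$ for $a>p$. For $a\le p$, they are
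\[
\tfrac12(\sigma_a+\sigma_b)(\Omega_{ab}+\Theta_{ab})+\tfrac12(\sigma_b-\sigma_a)(\Omega_{ab}-\Theta_{ab}).
\]
These two terms are the skew-Hermitian and Hermitian parts of the top block. They involve independent variables, and all nonzero coefficients have modulus at least $\omega/2$. So each $Y\in\mathcal Y$ can be written as $\Omega X+X\Theta$, with $\Omega,\Theta$ linear in $Y$ and $\|\Omega\|+\|\Theta\|\lesssim\|Y\|/\omega$.

Define the tangent vector $z_Y:=(\Omega S_i+S_i\Theta)_i$. Its mean satisfies
\begin{equation}\label{zmean}
\|(z_Y)_c-Y\|\le C(\delta/\omega)\|Y\|,
\end{equation}
and we choose $c\le\frac14$ so that $C\delta/\omega\le\omega/4$. Moreover, $Y=(z_Y)_i\Lambda_i+S_i(\Lambda_i\Theta-\Theta\Lambda_i)$. The last term is normal to $\cM$ at $S_i$, because $\Lambda_i\Theta-\Theta\Lambda_i$ is Hermitian. Thus $H_i(z_Y)_i=P_{S_i}Y$, that is,
\begin{equation}\label{dual}
(Hz_Y,v)=\ip Y{v_c}\quad\text{for every tangent vector }v .
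\end{equation}
In particular,
\begin{equation}\label{inj}
\tfrac12\|Y\|^2\le(Hz_Y,z_Y)\le|z_Y^+|^2 .
\end{equation}

\medskip\noindent$\bullet$ (First assertion): Consider
\[
W_1:=\{v\in E^+:v_c=O\},\qquad W_2:=E^-+\{z_Y:Y\in\mathcal Y\}.
\]
By \eqref{mean}, $\dim W_1\ge\dim E^+-\dim\mathcal Y$. By \eqref{inj}, $\dim W_2=\dim E^-+\dim\mathcal Y$. On $W_1$ we have $(Lv,v)\le-\frac\omega2|v|^2$.

Let $v=e+z_Y\in W_2$ with $e\in E^-$. By \eqref{dual},
\[
0\ge(He,e)=(Hv,v)-2\ip Y{v_c}+\ip Y{(z_Y)_c}.
\]
Since $z_Y^+=v^+$, \eqref{inj} gives $\|Y\|^2\le2|v|^2$. Using \eqref{zmean}, we obtain
\[
(Lv,v)\ge\|v_c-Y\|^2+\ip Y{(z_Y)_c-Y}\ge-2C(\delta/\omega)|v|^2 .
\]
By the min-max principle, at least $\dim W_1$ eigenvalues are at most $-\omega/2$, and at least $\dim W_2$ are at least $-2C\delta/\omega$. After halving $c$, the latter number is at least $-\omega/4$, so the two groups are disjoint. They contain all the eigenvalues, because $\dim W_1+\dim W_2\ge\dim\cM^N$.

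\medskip\noindent$\bullet$ (Second assertion): Call $i$ \emph{good} if $H_i$ is positive definite, and \emph{bad} otherwise. We first show that all good agents occupy the same point $S_\star$.

If $p<n$ or $\bbf=\mathbb C$, a good agent has $\Lambda_i=(X^*X)^{1/2}>0$, and so $S_i=X\Lambda_i^{-1}$. In the remaining case $\cM=\mathrm{SO}(n)$, at most one $\lambda_a$ is nonpositive, and it is then strictly smallest in modulus. Together with $\Lambda_i^2=X^*X$ and $\det\Lambda_i=\det X$, this determines $\Lambda_i$. Its rank is at least $n-1$, so the equations $S_i\Lambda_i=X$ and $\det S_i=1$ determine $S_i$.

For each bad $i$, choose $v\in E^-$ supported on the $i$-th agent, with $|v|=1$. Then $(Lv,v)\ge\|v_c\|^2=\pi_i$. These vectors are orthonormal, so the sum of the positive eigenvalues of $L$ is at least the total weight of the bad agents. This settles the case in which that weight is at least $\tau_0$.

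Otherwise $\|X-S_\star\|\le\delta+2\sqrt p\,\tau_0\le\frac12$. Then $\sigma_p\ge\frac12$, and $\det X>0$ in the real square case. Since the $S_i$ are not all equal, there is a bad agent $i$. The matrix $\Lambda_i$ has an eigenvalue at most $-\frac12$, and it has at least two such eigenvalues in the real square case. Hence $H_i$ has an eigenvalue at most $-\frac12$, and $L$ has an eigenvalue at least $\frac12\ge\tau_0$. \qed

\section{Proof of Lemma \ref{L-null}}\label{app:B}

Preimages of null sets under the flow are null. So it suffices to consider solutions for which the arc over $[jT,(j+1)T]$ lies in a cell $Q_j$ for every $j\ge0$. By passing to limits of secants, (E2) and (E3) also hold for tangent vectors. In (E3), a nonzero tangent vector with $sw=0$ has $u'w\ne0$. Hence $k\le k'$, and by symmetry, cells that meet have the same $k$.

\medskip\noindent$\bullet$ (An invariant cone): Let $w$ be the difference of two distinct solutions in the same cell, or a nonzero solution of the variational equation. Write $(u,s)=\varphi w$ and $\theta=|s|/|u|$. While $\theta\le1$, (E1) and (E2) give
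\[
\frac d{dt}|u|\ge-3\eta|u|,\qquad\frac{d^+}{dt}|s|\le-\Gamma|s|+2\eta|u|,\qquad\frac{d^+\theta}{dt}\le-\Gamma\theta+5\eta\le-\Gamma\big(\theta-\tfrac14\big).
\]
Thus the condition $\theta\le1$ persists, and after time $T$ it improves to $\theta\le\frac12$. At that time, (E3) gives for the next cell
\begin{equation}\label{switch}
|s'w|\le|u'w|,\qquad|u'w|\ge\tfrac12|uw| .
\end{equation}
So the cone $\{|s|\le|u|\}$ is preserved along the whole sequence of cells.

\medskip\noindent$\bullet$ (Volume of one itinerary): Fix $Q_0,\dots,Q_{J-1}$, with maps $\varphi_j=(u_j,s_j)$. Let $\mathcal A$ be the open set of initial data whose solutions follow these cells up to time $JT$. Consider a slice of $\mathcal A$ on which $s_0x$ is constant, parametrized by $u_0x\in\bbr^k$. Differences of its points lie in the cone. Therefore the map
\[
\Psi:\ u_0x(0)\longmapsto u_{J-1}x(JT)
\]
is injective on the slice.

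The transported tangent spaces of the slice also lie in the cone, so they are graphs over the $u$-coordinates. On them, the variational equation has the form $\dot u=(A+E(t))u$, where $E(t)$ has operator norm at most $2\eta$. By Liouville's formula, the Jacobian in the $u$-coordinates is multiplied by at least $e^{(\tau-2d\eta)T}$ in each cell. By \eqref{switch}, it is multiplied by at least $2^{-d}$ at each change of cell. Hence
\[
|\det D\Psi|\ge\big(2^{-d}e^{(\tau-2d\eta)T}\big)^J .
\]
The image of $\Psi$ lies in a bounded set independent of $J$. The change of variables formula and Fubini's theorem give
\[
\mathrm{Leb}(\varphi_0\mathcal A)\le M\big(2^de^{-(\tau-2d\eta)T}\big)^J,
\]
where $M$ depends only on the family of cells.

\medskip\noindent$\bullet$ (Counting): At most $b^J$ itineraries of length $J$ start from $Q_0$. By (E4), the total measure of the corresponding sets $\varphi_0\mathcal A$ tends to zero as $J\to\infty$. Since $\varphi_0$ is a chart and there are finitely many choices of $Q_0$, the lemma follows. \qed

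\end{document}
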